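# Online Inference in Averaged SGD: The Minimax Coverage Error and Its Attainment via Sign-Flipped Batch Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a confidence set of nearly efficient length can be calibrated from one trajectory of stochastic gradient descent (SGD). Let the step sizes decay as $t^{-\alpha}$, with $\alpha\in(1/2,1)$, and let the gradient have smoothness $s>1$. The minimax two-sided coverage error is then $\Theta(\min\{1,n^{1-\alpha s}\})$. For $s\le2$ we also obtain the sharp dependence on the dimension, $\Theta(\min\{1,d^sn^{1-\alpha s}\})$. The rate is attained by a randomized sign-flip test on batch means, which uses only the iterates and $O(d)$ memory. The lower bound holds even when the asymptotic covariance is known. Coverage is therefore not governed by the barrier $n^{-(1-\alpha)/2}$ for Hessian-free covariance estimation. With a Lipschitz Hessian the optimal error approaches $n^{-1}$ as $\alpha\to1$, and with enough smoothness every polynomial order is attainable. No other algorithm using one gradient per sample can improve on the limiting exponent.

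## 1. Introduction

Averaging the iterates of SGD gives a one-pass estimator $\bar x_n$ of the minimizer $x^*$ of a risk $F(x)=\mathbb E f(x,\zeta)$. It satisfies (Polyak and Juditsky, 1992)

$$\sqrt n(\bar x_n-x^*)\xrightarrow{d}\mathcal N(0,V),\qquad V=H^{-1}SH^{-1},\tag{1.1}$$

where $H=\nabla^2F(x^*)$ and $S=\operatorname{Cov}\nabla f(x^*,\zeta)$. The usual route to a confidence interval is to estimate $V$ and apply (1.1).

When only the trajectory is available, both steps of this route are slow. Ni and Huo (2026) showed that $V$ cannot be estimated faster than $n^{-(1-\alpha)/2}$, and listed the consequences for coverage as an open problem. Belomestny, Naumov and Samsonov (2026) showed that the error in (1.1) can be of order $n^{1/2-\alpha}+n^{\alpha-1}$. Hence no $\alpha$ makes both errors smaller in order than $n^{-1/6}$. They point out that this is not a lower bound on coverage error for arbitrary procedures. The best achievable coverage accuracy has remained unknown.

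**Contributions.** Let $\mathcal R_n(\varepsilon)$ be the smallest worst-case coverage error among confidence sets for one coordinate whose length is, with probability $1-\varepsilon$, at most $1+\varepsilon$ times the oracle length. For every small fixed $\varepsilon$ we prove

$$\mathcal R_n(\varepsilon)\asymp\min\{1,\;d^sn^{1-\alpha s}\}.\tag{1.2}$$

The constants are independent of $d$ when $s\le2$. The case $s=2$ covers Lipschitz Hessians. The result has three parts.

1. **An optimal online procedure.** Sign-flipped batch means attain (1.2). They also give regions of nearly oracle size in any norm, including simultaneous intervals for all coordinates (Theorem 4.7). To reach arbitrarily high orders, we occasionally replace a block by an earlier one, with an alternating sign. This cancels the asymmetry of its law without estimating any bias or cumulant.
2. **A matching lower bound.** No procedure of nearly efficient length does better, even if it is randomized and knows $H$ and $S$ (Theorem 5.3).
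3. **A bound for all first-order methods.** Every algorithm using one gradient per sample incurs error $\Omega(\min\{1,d^sn^{1-s}\})$. Plain SGD approaches this exponent as $\alpha\to1$ (Proposition 5.4).

**Rate comparison.** Table 1 lists guarantees for nonquadratic objectives in fixed dimension.

*Table 1. Coverage error bounds, omitting logarithms in earlier work. The best or limiting rate over $\alpha$ is in parentheses.*

| Method | Bound | One trajectory only? | Efficient length? | Reference |
|---|---|---|---|---|
| Wald, $V$ known | $n^{1/2-\alpha}+n^{\alpha-1}$ ($n^{-1/4}$) | No | Yes | Sheshukova et al. (2026) |
| Multiplier bootstrap | $n^{1/2-\alpha}$ ($n^{-1/2}$) | No | Yes | Sheshukova et al. (2026) |
| HulC, undercoverage | $n^{1-2\alpha}$ ($n^{-1}$) | No | No | See Section 6 |
| **Sign flips, $s=2$** | $n^{1-2\alpha}$ ($n^{-1}$) | **Yes** | **Within $1+\varepsilon$** | Theorem 4.7 |
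| **Sign flips, any $s$** | $n^{1-\alpha s}$ ($n^{1-s}$) | **Yes** | **Within $1+\varepsilon$** | Theorem 4.7 |
| Minimax lower bound | $\Omega(\min\{1,n^{1-\alpha s}\})$ | | | Theorem 5.3 |

**Paper outline.** Section 2 gives the setting and Section 3 the procedure. Section 4 bounds its coverage error and size. Section 5 proves the minimax rate. Sections 6–8 contain related work, discussion and open questions.

## 2. Setting and Assumptions

### 2.1. The SGD Trajectory

With i.i.d. samples $\zeta_t$, we observe

$$x_1=0,\qquad x_{t+1}=x_t-\eta_t\nabla f(x_t,\zeta_t),\qquad \eta_t=\eta_0\min\{t^{-\alpha},1/d\},\qquad 1\le t\le n.$$

Here $\eta_0>0$ and $\alpha\in(1/2,1)$. The cap $1/d$ prevents an initial blow-up in high dimension. For fixed $d$ it changes finitely many steps and can be omitted.

We write $|\cdot|$ for the Euclidean norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $\xi(x,\zeta)=\nabla f(x,\zeta)-\nabla F(x)$.

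### 2.2. Assumptions

Fix $s>1$, $0<\mu\le1/2$, $L\ge2$ and finite constants $M_p\ge\sqrt p$. The class $\mathcal P_{d,s}$ consists of the problems satisfying the following conditions for all $p\ge2$.

**(A1) Strong convexity.** The gradients are unbiased, $F\in C^2$, $\mu I\preceq\nabla^2F\preceq LI$, and $|x^*|\le L\sqrt d$.

**(A2) Gradient noise.** We have $S\succeq\mu I$. For all unit vectors $u$ and all $x,x'$,

$$\|u^\top\xi(x^*,\zeta)\|_p\le M_p,\qquad \|\xi(x,\zeta)-\xi(x',\zeta)\|_p\le M_p\sqrt d\,|x-x'|.$$

**(A3) Smoothness.** For all $y$, $|\nabla F(x^*+y)-Hy|\le L|y|^{\min(s,2)}$. If $s>2$, there is also a polynomial $\Pi(y,\zeta)$ in $y$, of degree less than $s$, whose coefficients have $L^p$ norm at most $M_p$ and which satisfies

$$\|\nabla f(x^*+y,\zeta)-\Pi(y,\zeta)\|_p\le M_p|y|^s.$$

Least squares and ridge-penalized logistic regression with nondegenerate sub-Gaussian data satisfy these conditions for every $s$. The noise may be skewed, discrete and state dependent.

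Constants $c,C,n_0$ may depend on the class constants, on $\alpha$ and $\eta_0$, on the confidence level, and on the tuning parameters. **They may depend on $d$ only when $s>2$.** Put

$$\Delta_n=\sqrt n\,(dn^{-\alpha})^{s/2},\qquad\text{so that}\qquad\Delta_n^2=d^sn^{1-\alpha s}.$$

### 2.3. Goal

Fix a level $1-\nu\in(0,1)$ and a nonzero seminorm $N$ on $\mathbb R^d$. Let $q_N$ be the $(1-\nu)$-quantile of $N(G)$ for $G\sim\mathcal N(0,V)$. The oracle region suggested by (1.1) has $N$-diameter $2q_N/\sqrt n$. Call a confidence set $\mathcal C_n$ *$\varepsilon$-efficient* if

$$\sup_{\mathcal P_{d,s}}\mathbb P\big(\operatorname{diam}_N\mathcal C_n>2(1+\varepsilon)q_N/\sqrt n\big)\le\varepsilon.$$

Some size constraint is necessary, since choosing at random between the whole space and the empty set gives exact coverage.

For the first coordinate, take $N(x)=|e_1^\top x|$ and view $\mathcal C_n$ as a subset of $\mathbb R$. Then $q_N=z\sqrt{V_{11}}$, where $z=\Phi^{-1}(1-\nu/2)$ and $\Phi,\varphi$ denote the standard normal distribution function and density. Define

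$$\mathcal R_n(\varepsilon)=\inf_{\mathcal C_n}\ \sup_{\mathcal P_{d,s}}\big|\mathbb P(e_1^\top x^*\in\mathcal C_n)-(1-\nu)\big|.$$

The infimum is over all jointly measurable $\varepsilon$-efficient sets computed from the trajectory and independent auxiliary randomness.

## 3. The Sign-Flipped Batch-Means Region

**Block construction.** Fix an integer $K\ge3$, and put $\lambda=1/(K+1)$ and $\gamma=1/K$. Choose a smooth taper $w:\mathbb R\to[0,1]$, compactly supported in $(0,1)$ and equal to one on $[1/K,1-1/K]$. Let $w_k(r)=w(r/\lambda-k)$ and $m_j=\lambda^jn$. For $j\ge0$ and $1\le k\le K$, define

$$I_{j,k}=\mathbb Z\cap[k\lambda m_j,(k+1)\lambda m_j),\qquad T_{j,k}(\theta)=\sqrt{K/m_j}\sum_{t\in I_{j,k}}w_k(t/m_j)(x_t-\theta).$$

The blocks at scale $j$ partition the integers in $[m_{j+1},m_j)$, so all blocks are disjoint. Those with $j\ge1$ lie in what would ordinarily be the burn-in period.

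**Reflection.** Let $\mathcal B_s=\emptyset$ for $s\le2$. For $s>2$, let

$$\mathcal B_s=\Big\{l\big(\alpha-\tfrac12\big)+i\,\tfrac{1-\alpha}2:\ i,l\in\mathbb Z_{\ge0}\Big\}\cap\Big(0,\tfrac{\alpha s-1}2\Big).$$

Fix a finite set $\mathcal B\subset(0,\infty)$ containing $\mathcal B_s$. Let $J$ be a sum of independent Bernoulli variables with means $\lambda^\beta/(1+\lambda^\beta)$, $\beta\in\mathcal B$. Its generating function is $\prod_\beta(1+\lambda^\beta x)/(1+\lambda^\beta)$, so

$$\mathbb E\big[(-1)^J\lambda^{-\beta J}\big]=0\qquad\text{for every }\beta\in\mathcal B.\tag{3.1}$$

Draw independent copies $J_1,\dots,J_K$ of $J$ and independent $Z_k\sim\mathcal N(0,I_d)$. Set

$$Y_k(\theta)=(-1)^{J_k}T_{J_k,k}(\theta)+\gamma Z_k.$$

If $\mathcal B=\emptyset$, then $J_k=0$ and $Y_k$ is a tapered block sum with a small Gaussian perturbation.

**Confidence region.** Let $\sigma_0=(1,\dots,1)$. Draw $\sigma_1,\dots,\sigma_K$ uniformly from $\{\pm1\}^K$ and $\Lambda$ uniformly from $[0,1]$, all independently. Define

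$$D_i(\theta)=N\Big(K^{-1/2}\sum_{k=1}^K\sigma_{ik}Y_k(\theta)\Big),$$

$$\mathcal C_n=\Big\{\theta:\ \frac1{K+1}\sum_{i=0}^K\big(\mathbf 1\{D_i(\theta)>D_0(\theta)\}+\Lambda\,\mathbf 1\{D_i(\theta)=D_0(\theta)\}\big)>\nu\Big\}.\tag{3.2}$$

**Remark 3.1 (Online computation).** The $J_k$ can be drawn in advance. Each iterate then enters at most one of $K$ running sums, which takes $O(d)$ time per step and $O(Kd)$ memory. If the horizon is unknown, run the construction for a geometric sequence of horizons and report the last completed region. Only boundedly many copies are active at once, and the loss in length vanishes as the ratio of the sequence tends to one.

**Remark 3.2 (Shape).** Take $N(x)=|e_1^\top x|$ and $\sigma_i\ne\pm\sigma_0$. Let $A_\pm$ be the sum of $e_1^\top Y_k(\theta)$ over $\{k:\sigma_{ik}=\pm1\}$. Then $D_i>D_0$ exactly when $A_+A_-<0$. If $\mathcal B=\emptyset$, both sums are decreasing affine functions of $\theta_1$. The condition then describes an interval around the root of $A_++A_-$, which is the same for all $i$. Hence $\mathcal C_n$ is an interval. For general $\mathcal B$, this holds on the event $\bar l<l_0$ in the proof of Lemma 4.6, whose probability tends to one as $K$ grows.

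## 4. Error Analysis

We show that the coverage error is bounded by the square of the asymmetry of the $Y_k(x^*)$, and that this asymmetry is $O(\Delta_n)$.

In the lemmas of this section we assume $\Delta_n\le1$ and $n\ge n_0$, and consider only scales $j\le|\mathcal B|$. Then $dn^{-\alpha}\le n^{-1/s}$, and $\eta_t=\eta_0t^{-\alpha}\asymp n^{-\alpha}$ on every block. We use the dimension-free bound

$$\mathrm{TV}(X+\gamma Z,\ X'+\gamma Z)\le\mathbb E|X-X'|/\gamma,\tag{4.1}$$

valid for a standard Gaussian $Z$ independent of $(X,X')$.

### 4.1. Decoupling

On each block, let $\tilde x_t$ be SGD restarted from $x^*$ at the first time of the block and driven by the same samples. Let $\tilde T_{j,k}$ and $\tilde Y_k$ be $T_{j,k}(x^*)$ and $Y_k(x^*)$ computed from these iterates. Since the blocks are disjoint, $\tilde Y_1,\dots,\tilde Y_K$ are independent.

**Lemma 4.1 (Restarting).** *For each fixed $p\ge2$, $\|\tilde x_t-x^*\|_p^2\le Cdn^{-\alpha}$ on every block. Given $(J_k)$, the laws of $(Y_k(x^*))_k$ and $(\tilde Y_k)_k$ are within $e^{-cn^{1-\alpha}}$ in total variation.*

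*Proof.* If $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$. This standard inequality holds because $u\mapsto\|X+uY\|_p^2$ has derivative zero at $0$ and second derivative at most $2(p-1)\|Y\|_p^2$.

Let $\delta_t$ be the deviation of either chain from $x^*$. By (A2), the noise at time $t$ has $L^p$ norm at most $M_p\sqrt d(1+\|\delta_t\|_p)$. Together with (A1), this gives

$$\|\delta_{t+1}\|_p^2\le(1-2\mu\eta_t+Cd\eta_t^2)\|\delta_t\|_p^2+Cd\eta_t^2.\tag{4.2}$$

The difference $x_t-\tilde x_t$ satisfies the same inequality without the last term.

Let $t_*$ be the first time with $Cd\eta_t\le\mu$. Then $t_*=O(d^{1/\alpha})=o(n)$. From $t_*$ on, the right side of (4.2) is at most a convex combination of $\|\delta_t\|_p^2$ and $Cd\eta_t/\mu\le1$. This proves the moment bound for the restarted chain.

Before $t_*$, the bound $d\eta_t\le\eta_0$ shows that $1+\|\delta_t\|_2^2$ grows by a factor at most $1+C\eta_t$ per step. Hence

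$$\sup_t\|x_t-x^*\|_2^2\le Cd\exp(Ct_*^{1-\alpha})=\exp(o(n^{1-\alpha})).$$

The taper vanishes during the first $cn$ steps of a block. Over those steps $\|x_t-\tilde x_t\|_2$ contracts by $e^{-cn^{1-\alpha}}$, and it does not increase afterwards. Sum over $t$ and apply (4.1). ∎

### 4.2. Coverage Error Is Quadratic in the Asymmetry

Let $\phi(y_1,\dots,y_K)$ be the probability, over the signs and $\Lambda$, that the inequality in (3.2) holds when $Y_k(\theta)=y_k$ for all $k$.

**Lemma 4.2 (Squaring).** *For any independent random vectors $X_1,\dots,X_K$,*

$$\big|\mathbb E\phi(X_1,\dots,X_K)-(1-\nu)\big|\le\Big(\sum_k\mathrm{TV}(X_k,-X_k)\Big)^2.$$

*Proof.* Suppose first that each $X_k$ is symmetric. Multiplying $(X_k)$ by an independent uniform sign vector $\sigma$ leaves its law unchanged. The coordinatewise products $\sigma_0\sigma,\dots,\sigma_K\sigma$ are i.i.d. Thus $D_0,\dots,D_K$ are exchangeable, the randomized rank in (3.2) is uniform on $[0,1]$, and $\mathbb E\phi=1-\nu$.

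In general, write the law of $X_k$ as $P_k^++P_k^-$, its even and odd parts under reflection. The even part is a symmetric probability measure. The odd part has total variation norm $a_k=\mathrm{TV}(X_k,-X_k)$. Expanding the product measure gives

$$\mathbb E\phi=\sum_{E\subset\{1,\dots,K\}}\int\phi\;d\Big(\bigotimes_{k\in E}P_k^-\otimes\bigotimes_{k\notin E}P_k^+\Big).$$

The term $E=\emptyset$ equals $1-\nu$. Terms with $|E|$ odd vanish, because $\phi(-y)=\phi(y)$. The remaining terms total at most $\cosh(\sum a_k)-1$ in absolute value. This is at most $(\sum a_k)^2$ when $\sum a_k\le1$, and otherwise the claim is trivial. ∎

### 4.3. Linearization

Put $\omega=K\lambda\int w^2$, which tends to one as $K\to\infty$. Let $\Delta_n'$ be $\Delta_n$ with $s$ replaced by $\min(s,2)$.

**Lemma 4.3 (Gaussian approximation).** *There are matrices $\Sigma_{j,k}\succeq0$ with $\|\Sigma_{j,k}-\omega V\|_{\rm op}\le Cn^{\alpha-1}$ and*

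$$\mathrm{TV}\big(\tilde T_{j,k}+\gamma Z,\ \mathcal N(0,\Sigma_{j,k}+\gamma^2I)\big)\le C\Delta_n'.$$

*Proof.* We may assume $\Delta_n'\le1$. Note that

$$d/\sqrt n\le dn^{-\alpha/2}\le dn^{1/2-\alpha}\le\Delta_n'.\tag{4.3}$$

*Step 1: Linear representation.* Write $m=m_j$, $a_t=w_k(t/m)$ and $\delta_t=\tilde x_t-x^*$. Then

$$\delta_{t+1}=(I-\eta_tH)\delta_t-\eta_t(\xi_t+\xi_t'+r_t),$$

where $\xi_t=\xi(x^*,\zeta_t)$, $\xi_t'=\xi(\tilde x_t,\zeta_t)-\xi_t$ and $r_t=\nabla F(\tilde x_t)-H\delta_t$. Unrolling gives

$$\tilde T_{j,k}=-\sqrt{K/m}\sum_t\eta_tB_t(\xi_t+\xi_t'+r_t),\qquad B_t=a_{t+1}I+(I-\eta_{t+1}H)B_{t+1},$$

with $B_t=0$ at the last time of the block. The matrices $\bar B_t=a_tH^{-1}/\eta_t$ also vanish there, and

$$B_t-\bar B_t=(I-\eta_{t+1}H)(B_{t+1}-\bar B_{t+1})+(\bar B_{t+1}-\bar B_t).$$

The last term has norm $O(n^{\alpha-1})$, and $\|I-\eta_{t+1}H\|_{\rm op}\le1-cn^{-\alpha}$. Therefore $\|\eta_tB_t-a_tH^{-1}\|_{\rm op}\le Cn^{\alpha-1}$. Set $X_t=-\sqrt{K/m}\,\eta_tB_t\xi_t$ and $\Sigma_{j,k}=\sum_t\operatorname{Cov}X_t$. The covariance claim follows from a Riemann sum.

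*Step 2: Remainders.* The $\xi'_t$ are martingale differences. Lemma 4.1, (A2) and (A3) give $\|\xi_t'\|_2\le Cdn^{-\alpha/2}$ and $\mathbb E|r_t|\le C\Delta_n'/\sqrt n$. Hence $\mathbb E|\tilde T_{j,k}-\sum_tX_t|\le C\Delta_n'$. By (4.1), it remains to treat $\sum_tX_t$.

*Step 3: Lindeberg replacement.* For a Borel set $A$, let $h(x)=\mathbb P(x+\gamma Z\in A)$. The entries of $\gamma^i\nabla^ih(x)$ are Hermite coefficients of a function bounded by one. Bessel's inequality therefore gives the Hilbert–Schmidt bound $\|\nabla^ih(x)\|_{\rm HS}\le\sqrt{i!}\,\gamma^{-i}$.

By (A2), $\mathbb E|X_t|^4\le Cd^2/n^2$, and the same holds for a Gaussian with the covariance of $X_t$. By Hölder's inequality, each of the $d^2$ vectors $\mathbb E[X_t(e_i^\top X_t)(e_l^\top X_t)]$ has norm at most $Cn^{-3/2}$. Thus $\|\mathbb EX_t^{\otimes3}\|_{\rm HS}\le Cdn^{-3/2}$.

Replace the independent $X_t$ by Gaussians one at a time, expanding $h$ to third order. The total error is at most $C(d/\sqrt n+d^2/n)$, which is $O(\Delta_n')$ by (4.3). ∎

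### 4.4. Expansion to All Orders

For $s>2$ we need the form of the higher-order terms, though not their values.

**Lemma 4.4 (Expansion).** *Let $s>2$ and fix $k$. For each Borel set $A$ there are numbers $c_\beta(A)$, independent of $j$ and $n$, such that*

$$\mathbb P(\tilde T_{j,k}+\gamma Z\in A)=\mathcal N(0,\omega V+\gamma^2I)(A)+\sum_{\beta\in\mathcal B_s}c_\beta(A)\,m_j^{-\beta}+O(\Delta_n).$$

*The remainder is uniform in $A$ and over $\mathcal P_{d,s}$.*

*Proof.* Let $h(x)=\mathbb P(x+\gamma Z\in A)$. Each derivative of $h$ is bounded uniformly in $A$. We construct a function of the chain that is almost a martingale and ends at $h(\tilde T_{j,k})$.

*Step 1: Rescaling.* Write $m=m_j$ and

$$a=m^{-(1-\alpha)/2},\qquad\kappa=m^{-(\alpha-1/2)},\qquad g(r)=\eta_0r^{-\alpha},\qquad v(r)=\sqrt K\,w_k(r).$$

Then $\kappa a=m^{-\alpha/2}$ and $\kappa^2a^4=1/m$. At time $t$ in the block, use the coordinates

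$$r=\frac tm,\qquad x=m^{-1/2}\sum_{i\in I_{j,k},\,i<t}v(i/m)(\tilde x_i-x^*),\qquad y=\frac{\tilde x_t-x^*}{\kappa a}.$$

One step of SGD maps them to

$$r'=r+\kappa^2a^4,\qquad x'=x+\kappa^2a^3v(r)y,\qquad y'=y-\kappa a\,g(r)\{\Pi(\kappa ay,\zeta)+R\}.\tag{4.4}$$

Conditionally on the past, $\|R\|_p\le M_p|\kappa ay|^s$. By (A3), $\Pi(0,\zeta)=\xi(x^*,\zeta)$ almost surely, and the linear part of $\mathbb E\Pi(y,\zeta)$ is $Hy$.

*Step 2: The transition operator.* Now treat $a,\kappa\in[0,1]$ as free parameters. Let $\mathcal U$ be the space of polynomials in $y$ whose coefficients are smooth functions of $(r,x,\kappa)\in[\lambda,2]\times\mathbb R^d\times[0,1]$, bounded together with each derivative. Let $\mathcal T_aU=\mathbb EU(r',x',y')$, computed from (4.4) with $R=0$.

The Taylor series of $\mathcal T_a-I$ consists of monomials in $\kappa a$, $\kappa^2a^3$ and $\kappa^2a^4$. The coefficient of the monomial $\kappa a$ vanishes, since the noise is centered. The series therefore has the form

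$$\kappa^2a^2\sum_{i\ge0}a^i\mathcal L_i,$$

where the $\mathcal L_i$ are differential operators preserving $\mathcal U$. The first two are

$$\mathcal L_0=-g\,(Hy)\cdot\nabla_y+\tfrac12g^2\operatorname{tr}(S\nabla_y^2),\qquad\mathcal L_1=v\,y\cdot\nabla_x+\kappa\mathcal M.$$

Here $\mathcal M$ differentiates only in $y$, annihilates constants, and has coefficients depending only on $(r,y)$. If $u$ does not depend on $y$, then $\mathcal L_2u=\partial_ru$.

Let $\Gamma$ solve $H\Gamma+\Gamma H=S$, and let $\pi$ denote averaging over $y\sim\mathcal N(0,g(r)\Gamma)$. This is the invariant law of $\mathcal L_0$, so $\pi\mathcal L_0=0$. In eigencoordinates of $H$, the operator $\mathcal L_0$ is triangular on polynomials modulo constants, with diagonal entries at most $-g\mu$. Consequently, whenever $G\in\mathcal U$ and $\pi G=0$, the equation $\mathcal L_0W=G$ has a unique solution $W\in\mathcal U$ vanishing at $y=0$.

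For $u$ independent of $y$, put $\chi u=(v/g)(H^{-1}y)\cdot\nabla_xu$. Using $H^{-1}\Gamma+\Gamma H^{-1}=V$, we find

$$\mathcal L_0\chi u+\mathcal L_1u=0,\qquad\pi\mathcal L_1\chi u=\tfrac12v^2\operatorname{tr}(V\nabla_x^2u)+\kappa\,b(r)\cdot\nabla_xu,\tag{4.5}$$

where $b$ is smooth and vanishes wherever $v$ does.

*Step 3: Correctors.* We construct $U_i\in\mathcal U$ satisfying

$$\sum_{l=0}^i\mathcal L_lU_{i-l}=0\qquad(i\ge0).\tag{4.6}$$

Take $U_i=u_i+\chi u_{i-1}+W_i$, with $u_i$ independent of $y$, $u_{-1}=0$ and $W_0=W_1=0$. By (4.5), the equations for $i=0,1$ hold. For $i\ge2$, equation (4.6) reads

$$\mathcal L_0W_i+(\partial_r+\mathcal L_1\chi)u_{i-2}+G_i=0,\tag{4.7}$$

$$G_i=\mathcal L_1W_{i-1}+\mathcal L_2(\chi u_{i-3}+W_{i-2})+\sum_{l=3}^i\mathcal L_lU_{i-l}.$$

Here $G_2=0$, and $G_i$ involves only $u_0,\dots,u_{i-3}$ and $W_0,\dots,W_{i-1}$.

At stage $i$, first choose $u_{i-2}$ to solve the averaged equation $(\partial_r+\pi\mathcal L_1\chi)u_{i-2}=-\pi G_i$. By (4.5) this is a backward heat equation with coefficients independent of $x$. We take the solution

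$$u_{i-2}(r,x)=\mathbf 1\{i=2\}\,\mathbb Eh(x+X_{r,2})+\int_r^2\mathbb E(\pi G_i)(q,x+X_{r,q})\,dq,\tag{4.8}$$

where $X_{r,q}\sim\mathcal N\big(\kappa\int_r^qb,\ (\int_r^qv^2)V\big)$. Derivatives in $x$ and $\kappa$ pass under the expectation, and the equation then controls derivatives in $r$. So $u_{i-2}\in\mathcal U$. Step 2 now supplies $W_i$ solving (4.7).

Each $U_i$ is obtained from $h$ by finitely many of these operations. Its degree in $y$ and the bounds on its coefficients and their derivatives are therefore uniform in $A$ and over the class.

*Step 4: Boundary values.* Consider either subinterval of $[\lambda,2]$ lying to the left or to the right of the support of $v$. There $\chi=0$, and every $\mathcal L_l$ annihilates functions independent of $(r,y)$. Induction in (4.7) gives $G_i=0$, $\partial_ru_{i-2}=0$ and $W_i=0$ on that subinterval. Thus $U_i=u_i(\lambda,x;\kappa)$ on the left. On the right, $U_0=h(x)$ and $U_i=0$ for $i\ge1$.

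*Step 5: Telescoping.* Let $U=\sum_{i\le D}a^iU_i$, with $D$ to be chosen. By (4.6), the Taylor coefficients in $a$ of $(\mathcal T_a-I)U$ vanish through order $D+2$. Taylor's theorem and the moment bounds on $\Pi$ give

$$|(\mathcal T_a-I)U|\le Ca^{D+3}(1+|y|)^C\qquad(\lambda\le r\le1).$$

Since $U_0$ does not depend on $y$, we have $|\nabla_yU|\le Ca(1+|y|)^C$. Restoring $R$ in (4.4) therefore changes the one-step expectation by at most $Ca(\kappa a)^{1+s}(1+|y|)^C$.

The moments of $y$ are bounded by Lemma 4.1. Summing over the at most $m$ steps of the block and using Step 4,

$$\mathbb Eh(\tilde T_{j,k})=\sum_{i\le D}a^iu_i(\lambda,0;\kappa)+O\big(ma^{D+3}+ma(\kappa a)^{1+s}\big).$$

The second error term equals $m^{(1-\alpha s)/2}=O(\Delta_n)$. For large fixed $D$, the first is smaller.

Finally, expand each $u_i$ in $\kappa$ to a sufficiently high fixed order. Every nonconstant monomial $\kappa^la^i$ either equals $m^{-\beta}$ with $\beta\in\mathcal B_s$ or is $O(\Delta_n)$. By (4.8) and $\int v^2=\omega$, the constant term is the integral of $h$ against $\mathcal N(0,\omega V)$. ∎

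### 4.5. Cancellation by Reflection

**Lemma 4.5 (Asymmetry).** *For every $s>1$ and every $k$, $\mathrm{TV}(\tilde Y_k,-\tilde Y_k)\le C\Delta_n$.*

*Proof.* If $s\le2$, Lemma 4.3 places $\tilde Y_k$ within $C\Delta_n$ of a mixture of centered Gaussians, which is symmetric.

If $s>2$, let $P_j$ be the law of $\tilde T_{j,k}+\gamma Z$. The symmetry of $Z$ and Lemma 4.4 give

$$\begin{aligned}\mathbb P(\tilde Y_k\in A)-\mathbb P(-\tilde Y_k\in A)&=\sum_j\mathbb P(J=j)(-1)^j\{P_j(A)-P_j(-A)\}\\&=\sum_{\beta\in\mathcal B_s}\{c_\beta(A)-c_\beta(-A)\}\,n^{-\beta}\,\mathbb E\big[(-1)^J\lambda^{-\beta J}\big]+O(\Delta_n).\end{aligned}$$

Every expectation in the last sum vanishes by (3.1). ∎

### 4.6. Size of the Region

**Lemma 4.6 (Efficiency).** *For every $\varepsilon>0$ and all sufficiently large $K$, there are $c_0>0$ and $n_0$ such that $\mathcal C_n$ is $\varepsilon$-efficient whenever $n\ge n_0$ and $\Delta_n\le c_0$. These thresholds do not depend on $N$.*

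*Proof.* We use three facts about centered Gaussian vectors.

- **(a)** Increasing the covariance in the semidefinite order cannot increase the probability of a symmetric convex set (Anderson, 1955).
- **(b)** If a closed symmetric convex set $A$ has probability $1-2\Phi(-z)$, then $tA$ has probability at least $1-2\Phi(-tz)$ for $t\ge1$ (Latała and Oleszkiewicz, 1999).
- **(c)** The correlation between square-integrable functions of two jointly Gaussian vectors is at most their largest canonical correlation (Kolmogorov and Rozanov, 1960).

In all limits below, first $n\to\infty$ with $\Delta_n\to0$, and then $K\to\infty$. The limits are uniform over the class and over $N$.

*Step 1: A bound on the radius.* We have $Y_k(\theta)=Y_k(x^*)-\ell_k\sqrt{n/K}(\theta-x^*)$, where $\ell_k=(-\sqrt\lambda)^{J_k}K\lambda\int w+O(1/n)$. Put

$$\Xi_i=K^{-1/2}\sum_k\sigma_{ik}Y_k(x^*),\qquad l_i=K^{-1}\sum_k\sigma_{ik}\ell_k,\qquad\bar l=\max_{i\ge1}|l_i|.$$

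Since $\mathbb P(J\ne0)\le\sum_\beta\lambda^\beta\to0$, we have $l_0\to1$ in probability. Hoeffding's inequality gives $\bar l\to0$ in probability.

On $\{l_0>0\}$, let $\hat\theta=x^*+\Xi_0/(l_0\sqrt n)$ and $\varrho=\sqrt nN(\theta-\hat\theta)$. Then $D_0(\theta)=l_0\varrho$, while $D_i(\theta)\le N(\Xi_i)+\bar l\{\varrho+N(\Xi_0)/l_0\}$ for $i\ge1$. So if $\theta\in\mathcal C_n$, more than $\nu K-1$ indices $i\ge1$ satisfy

$$N(\Xi_i)\ge(l_0-\bar l)\varrho-\bar lN(\Xi_0)/l_0.\tag{4.9}$$

*Step 2: The empirical quantile.* By Lemmas 4.1 and 4.3, given $(J_k)$ we may take the $Y_k(x^*)$ to be independent $\mathcal N(0,\Omega_k)$, at a cost $o(1)$ in total variation. Since $\mu L^{-2}I\preceq V\preceq M_2^2\mu^{-2}I$, we have $\max_k\|V^{-1/2}\Omega_kV^{-1/2}-I\|_{\rm op}\to0$.

Condition also on the signs. Each $\Xi_i$ is then centered Gaussian, with covariance eventually at most $(1+\varepsilon/4)^2V$. By (a) and (b),

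$$\mathbb P\big(N(\Xi_i)>(1+\varepsilon/4)\,t\,q_N\mid (J_k),(\sigma_i)\big)\le2\Phi(-tz)\qquad(t\ge1).$$

In particular, $N(\Xi_0)/q_N$ is bounded in probability. Let $f_K$ be the fraction of indices $i\ge1$ with $N(\Xi_i)>(1+\varepsilon/2)q_N$. Its conditional mean is at most a constant $\nu'<\nu$ depending only on $\nu$ and $\varepsilon$.

The canonical correlations of $\Xi_i$ and $\Xi_{i'}$ are at most $|\sigma_i\cdot\sigma_{i'}|/K+o(1)$. By (c), the expected conditional variance of $f_K$ is at most $K^{-1}+K^{-1/2}+o(1)$. Thus $Kf_K\le\nu K-1$ with probability tending to one.

On that event, for each $\theta\in\mathcal C_n$, some index satisfying (4.9) has $N(\Xi_i)\le(1+\varepsilon/2)q_N$. It follows that $\sup_{\theta\in\mathcal C_n}\varrho\le(1+\varepsilon)q_N$ with probability tending to one. ∎

### 4.7. Coverage Rate

**Theorem 4.7 (Upper bound).** *Let $s>1$, $\mathcal B\supseteq\mathcal B_s$ and $K\ge3$. For every $n$ and every nonzero seminorm $N$, the region (3.2) satisfies*

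$$\sup_{\mathcal P_{d,s}}\big|\mathbb P(x^*\in\mathcal C_n)-(1-\nu)\big|\le C\,d^sn^{1-\alpha s}.$$

*The constant does not depend on $N$, and for $s\le2$ it does not depend on $d$. The region is $\varepsilon$-efficient under the conditions of Lemma 4.6.*

*Proof.* The bound is trivial, after enlarging $C$, if $\Delta_n>1$ or $n<n_0$. Otherwise, Lemma 4.1 replaces the coverage probability by $\mathbb E\phi(\tilde Y_1,\dots,\tilde Y_K)$ at a cost $e^{-cn^{1-\alpha}}\le C\Delta_n^2$. Lemmas 4.2 and 4.5 bound the remaining error by $C\Delta_n^2$. ∎

**Remark 4.8 (Adaptation and full efficiency).** The sets $\mathcal B_s$ increase with $s$. A procedure built for smoothness $\bar s$ therefore attains the rate for every $s\le\bar s$. If $\Delta_n\to0$, letting $K\to\infty$ slowly enough gives diameter at most $1+o_P(1)$ times the oracle diameter. The cost in coverage error is a factor that diverges as slowly as desired.

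## 5. Minimax Rate

The iterates stay about $\sqrt{dn^{-\alpha}}$ away from $x^*$ and reveal little about $F$ at smaller distances. We exploit this by shifting the gradient everywhere except in a small ball around $x^*$. For any nearly efficient set, coverage is a strictly concave function of the shift near zero, so it cannot stay constant.

Sections 5.1–5.3 apply to any *first-order algorithm*. This means any rule that chooses $x_t$ from auxiliary randomness and the earlier gradients $G_i=\nabla f(x_i,\zeta_i)$, $i<t$. The confidence set may use the whole record.

### 5.1. The Construction

Fix a smooth function $\psi$ that equals zero on $(-\infty,1/4]$ and one on $[1,\infty)$. For $\rho>0$, put $\Psi(y)=(e_1^\top y)\,\psi(|y|^2/\rho^2)$. Its gradient is zero for $|y|\le\rho/2$ and equals $e_1$ for $|y|\ge\rho$. For $i\ge1$, its $i$th derivative has operator norm at most $C_i\rho^{1-i}$, in every dimension.

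For $\theta\in[-1,1]^d$, define

$$F_{\theta,\tau}(x)=\tfrac12|x-\theta|^2-\frac\tau{\sqrt n}\Psi(x-\theta),\qquad\nabla f(x,\zeta)=\nabla F_{\theta,\tau}(x)+\zeta,\qquad\zeta\sim\mathcal N(0,I).$$

Restrict the shift to

$$|\tau|\le\tau_*:=c\min\{1,\sqrt n\rho,\sqrt n\rho^s\}.\tag{5.1}$$

For small $c$, the Hessian lies between $I/2$ and $3I/2$. Moreover,

$$|\nabla F_{\theta,\tau}(\theta+y)-y|\le C|\tau|n^{-1/2}\mathbf 1\{|y|\ge\rho/2\}\le\min\{|y|,|y|^s\}.$$

Hence these problems belong to $\mathcal P_{d,s}$, with $\Pi(y,\zeta)=y+\zeta$. All have $x^*=\theta$ and $H=S=V=I$. For $s=2$, their Hessians are globally Lipschitz with a uniform constant.

Let $\mathbb P_\tau$ be the joint law of $\theta$ and the run when $\theta$ is uniform on $[-1,1]^d$. Put

$$A=\{\theta_1\in\mathcal C_n\},\qquad Z=-\frac1{\sqrt n}\sum_{t=1}^ne_1^\top\zeta_t,\qquad p_n(\rho)=\frac1n\sum_{t=1}^n\mathbb P_0(|x_t-\theta|\le\rho).$$

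### 5.2. Efficient Sets Agree with the Oracle Interval

**Lemma 5.1 (Rigidity).** *For every $\delta>0$ there are $\varepsilon_0>0$ and $n_0$, depending only on $\delta$ and $\nu$, with the following property. If $n\ge n_0$ and $\mathcal C_n$ is $\varepsilon_0$-efficient with worst-case coverage error at most $\varepsilon_0$, then $\mathbb P_0(A\,\triangle\,\{|Z|\le z\})\le\delta$.*

*Proof.* When $\tau=0$, the vectors $X_t=x_t-G_t=\theta-\zeta_t$ are i.i.d. $\mathcal N(\theta,I)$ given $\theta$. The run is a function of these vectors and the auxiliary randomness, which together we call the data. Write $\bar X$ for their mean and $\bar X_1$ for its first coordinate, so that $Z=\sqrt n(\bar X_1-\theta_1)$.

Given the data, $Z$ is standard normal conditioned on $[\sqrt n(\bar X_1-1),\sqrt n(\bar X_1+1)]$. This interval contains $[-n^{1/4},n^{1/4}]$ with probability tending to one. Up to $o(1)$ in total variation, $Z$ is therefore a standard normal independent of the data.

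Define

$$p(u)=\mathbb P_0\big(\bar X_1-u/\sqrt n\in\mathcal C_n,\ \operatorname{diam}\mathcal C_n\le2(1+\varepsilon_0)z/\sqrt n\big).$$

Fubini's theorem gives $\int p\le2z(1+\varepsilon_0)$. Coverage and efficiency give $\int p\varphi\ge1-\nu-2\varepsilon_0-o(1)$. With $p_*=\mathbf 1_{[-z,z]}$, it follows that

$$\int|p_*-p|\,|\varphi-\varphi(z)|=\int(p_*-p)(\varphi-\varphi(z))\le2\varepsilon_0\{1+z\varphi(z)\}+o(1).$$

Outside any neighborhood of $\pm z$, the function $|\varphi-\varphi(z)|$ is bounded away from zero. Hence $\int|p_*-p|\varphi\to0$ as $\varepsilon_0\to0$ and $n\to\infty$, uniformly over the procedures considered. The probability in the statement is at most $\int|p_*-p|\varphi+\varepsilon_0+o(1)$. ∎

### 5.3. Curvature of the Coverage Probability

**Lemma 5.2 (Curvature).** *There are $\varepsilon_0,p_0>0$ and $n_0$, depending only on $\nu$, with the following property. If $n\ge n_0$ and $p_n(\rho)\le p_0$, then every $\varepsilon_0$-efficient set has worst-case coverage error at least $c\min\{1,n\rho^2,n\rho^{2s}\}$.*

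*Proof.* We may assume that the coverage error is at most $\varepsilon_0$. Let $g_t=\nabla\Psi(x_t-\theta)$. The gradients are conditionally Gaussian, so the likelihood ratio gives

$$\Theta(\tau):=\mathbb P_\tau(A)=\mathbb E_0\big[\mathbf 1_Ae^{\tau M-\tau^2Q/2}\big],\qquad M=-\frac1{\sqrt n}\sum_tg_t^\top\zeta_t,\qquad Q=\frac1n\sum_t|g_t|^2.$$

The $g_t$ are predictable and bounded by an absolute constant. Thus $Q\le C$ and $\mathbb E_0e^{2|M|}\le C$. It follows that $|\Theta^{(4)}|\le C$ on $[-1,1]$.

Since $g_t=e_1$ unless $|x_t-\theta|\le\rho$,

$$\mathbb E_0(M-Z)^2+\mathbb E_0|Q-1|\le Cp_n(\rho).$$

By Lemma 5.1 and the Cauchy–Schwarz inequality,

$$\Theta''(0)=\mathbb E_0[\mathbf 1_A(M^2-Q)]\le\int_{-z}^z(u^2-1)\varphi(u)\,du+C(\sqrt\delta+\sqrt{p_0}).$$

The integral equals $-2z\varphi(z)$. Choose $\delta$ and $p_0$ so that $\Theta''(0)\le-z\varphi(z)$. After reducing the constant in (5.1),

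$$\Theta(\tau_*)+\Theta(-\tau_*)-2\Theta(0)\le-z\varphi(z)\tau_*^2+C\tau_*^4\le-\tfrac12z\varphi(z)\tau_*^2.$$

One of the three probabilities therefore differs from $1-\nu$ by at least $z\varphi(z)\tau_*^2/8$. Each is an average of coverage probabilities of problems in $\mathcal P_{d,s}$, so some such problem has at least this error. ∎

### 5.4. The Minimax Theorem

**Theorem 5.3 (Minimax coverage error).** *There is $\varepsilon_0=\varepsilon_0(\nu)>0$ such that, for every $s>1$, $\alpha\in(1/2,1)$ and $\varepsilon\in(0,\varepsilon_0]$, and all $n\ge n_0$,*

$$c\min\{1,d^sn^{1-\alpha s}\}\ \le\ \mathcal R_n(\varepsilon)\ \le\ C\min\{1,d^sn^{1-\alpha s}\}.$$

*The constants $c,C,n_0$ may depend on $\varepsilon$. For $s\le2$ they do not depend on $d$. The lower bound holds on a subclass with $H=S=V=I$ and additive Gaussian noise.*

*Proof.* *Upper bound.* Fix $K$, $c_0$ and $n_0$ as in Lemma 4.6. If $\Delta_n\le c_0$, apply Theorem 4.7 with $N(x)=|e_1^\top x|$. Otherwise use $\mathcal R_n(\varepsilon)\le1$, which holds because the empty set is $\varepsilon$-efficient.

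*Lower bound.* Suppose first that $d\le n^\alpha$, so that $\eta_n=\eta_0n^{-\alpha}$. Under $\mathbb P_0$ and given $\theta$, the iterate $x_t$ is Gaussian with covariance $v_tI$, where $v_{t+1}=(1-\eta_t)^2v_t+\eta_t^2$. Since $\eta_t\ge\eta_n$,

$$\eta_n/2-v_{t+1}\le(1-2\eta_t)(\eta_n/2-v_t).$$

After boundedly many steps $\eta_t\le1/2$. Hence $v_t\ge\eta_n/4$ for all but $O(n^\alpha)$ times $t\le n$.

A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. With $\rho=c_1\sqrt{dn^{-\alpha}}$, bounding the Gaussian density by its maximum gives

$$p_n(\rho)\le(4ec_1^2/\eta_0)^{d/2}+O(n^{\alpha-1}).$$

This is at most $p_0$ for small $c_1$ and large $n$. Since $n\rho^2\ge c_1^2$, Lemma 5.2 gives the claim.

For $s>2$ we may take $n_0\ge d^{1/\alpha}$, so no other case arises. For $s\le2$ and $d>n^\alpha$, we have $d^sn^{1-s}\ge1$, and Proposition 5.4 below gives a constant lower bound. ∎

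### 5.5. Extension Beyond SGD

**Proposition 5.4 (All first-order algorithms).** *For $n\ge n_0$ and any first-order algorithm, every $\varepsilon_0$-efficient set has worst-case coverage error at least $c\min\{1,d^sn^{1-s}\}$ over $\mathcal P_{d,s}$.*

*Proof.* When $\tau=0$, the mean $\bar X$ from the proof of Lemma 5.1 is sufficient for $\theta$. So the law of $x_t$ given $\bar X$ does not depend on $\theta$. Let $f_\theta$ be the density of $\mathcal N(\theta,I/n)$ and $B_\rho$ a ball of radius $\rho$. Integrating first over $\theta$,

$$\mathbb P_0(|x_t-\theta|\le\rho)\le\frac{\operatorname{vol}(B_\rho)}{2^d}\int\sup_{\theta\in[-1,1]^d}f_\theta(x)\,dx=\operatorname{vol}(B_\rho)\Big(\sqrt{\tfrac n{2\pi}}+\tfrac12\Big)^d\le\Big(\frac{2\pi en\rho^2}d\Big)^{d/2}.$$

Apply Lemma 5.2 with $\rho=c_1\sqrt{d/n}$ and $c_1$ small. ∎

## 6. Related Work

**Covariance estimation.** Chen et al. (2020) and Zhu, Chen and Wu (2023) developed plug-in and batch-means estimators of $V$. Wei et al. (2026) obtained the Hessian-free rate $n^{-(1-\alpha)/2}\sqrt{\log n}$. The view of the trajectory as a statistical experiment is taken from Ni and Huo (2026). Their lower bound varies $H$ across quadratics, whereas ours fixes $H$ and varies the objective away from its minimizer.

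**Gaussian and bootstrap approximation.** Sheshukova et al. (2026) proved the first two bounds in Table 1. Belomestny, Naumov and Samsonov (2026) showed that the first is sharp in Kolmogorov distance. For linear recursions, Butyrin et al. (2026) obtained the rate $n^{-1/2}$. These results also control one-sided errors. The multiplier bootstrap needs additional gradient evaluations on the same data.

**Methods that avoid estimating $V$.** These include a fixed number of batch means (Zhu and Dong, 2021), random scaling (Lee et al., 2022) and parallel runs (Zhu et al., 2024). The closest is the HulC of Kuchibhotla, Balakrishnan and Wasserman (2024), applied to online algorithms by Carter and Kuchibhotla (2025). Its undercoverage is quadratic in the median bias, which gives $n^{1-2\alpha}$ when combined with the Gaussian approximation of Sheshukova et al. It needs several runs, and its 95% intervals are about 50% wider than Wald intervals. Lemma 4.2 carries this quadratic dependence over to a nearly efficient test.

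**Tools.** Confidence sets from sign changes go back to Hartigan (1969). Canay, Romano and Shaikh (2017) proved their validity under approximate symmetry. The cancellation of odd terms in two-sided intervals is classical (Hall, 1992). Lemma 4.4 uses the perturbed test function method (Kushner, 1984). Identity (3.1) is a form of Richardson extrapolation, which Bickel and Yahav (1988) applied across sample sizes and Dieuleveut, Durmus and Bach (2020) across step sizes. Here reflection turns its negative weights into probabilities.

## 7. Discussion

### 7.1. Covariance Accuracy Versus Coverage Accuracy

Calibration by sign flips needs symmetric blocks, and their covariances play no role in it. Covariance estimation benefits from large steps, which spread the iterates and reveal $H$. Coverage benefits from small steps, which keep the iterates where the Taylor expansion is accurate.

For $s=2$, the exponents $2\alpha-1$ and $(1-\alpha)/2$ cross at $\alpha=3/5$. Below this value, no nearly efficient interval has worst-case coverage error as small as the covariance rate. Above it, the region (3.2) beats that rate. In the limit $\alpha\to1/2$, which is best for covariance estimation, the optimal coverage exponent tends to zero.

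Theorem 5.3 also identifies when asymptotically exact, nearly efficient inference from the trajectory is possible. For $s\le2$, the condition is $d=o(n^{\alpha-1/s})$.

### 7.2. Scope

The procedure is randomized. The Gaussian perturbation is what allows discrete noise without a Cramér condition. The constants depend on $K$, and for $s>2$ the earliest blocks have length of order $\lambda^{|\mathcal B|+1}n$. The high-order rates may therefore require very large samples. We have not evaluated finite-sample performance.

## 8. Conclusion

The minimax coverage error of nearly efficient confidence sets from an SGD trajectory is of order $\min\{1,n^{1-\alpha s}\}$ at every smoothness level. For $s\le2$, the sharp rate in $n$ and $d$ is $\min\{1,d^sn^{1-\alpha s}\}$. A one-pass, Hessian-free procedure attains it. Three questions remain:

1. **Dimension.** What is the sharp dependence on $d$ when $s>2$?
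2. **Markovian data.** Does the same rate hold for dependent samples?
3. **Randomization.** Which orders can a deterministic procedure attain?

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Belomestny, D., Naumov, A. and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.

Bickel, P. J. and Yahav, J. A. (1988). Richardson extrapolation and the bootstrap. *J. Amer. Statist. Assoc.* 83.

Butyrin, B., Moulines, E., Naumov, A. and Samsonov, S. (2026). Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation. arXiv:2611.15442.

Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* 85.

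Carter, S. and Kuchibhotla, A. K. (2025). Statistical inference for online algorithms. arXiv:2505.17300.

Chen, X., Lee, J. D., Tong, X. T. and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. *Ann. Statist.* 48.

Dieuleveut, A., Durmus, A. and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion.* Springer.

Hartigan, J. A. (1969). Using subsample values as typical values. *J. Amer. Statist. Assoc.* 64.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. B* 86.

Kushner, H. J. (1984). *Approximation and Weak Convergence Methods for Random Processes.* MIT Press.

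Latała, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.* 27.

Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2022). Fast and robust online inference with stochastic gradient descent via random scaling. *Proc. AAAI.*

Ni, Y. and Huo, X. (2026). Online covariance estimation in averaged SGD: improved batch-means rates and minimax optimality via trajectory regression. arXiv:2604.10814.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.

Sheshukova, M., Samsonov, S., Belomestny, D., Moulines, E., Shao, Q.-M., Zhang, Z.-S. and Naumov, A. (2026). Gaussian approximation and multiplier bootstrap for stochastic gradient descent. *Proc. AISTATS.* arXiv:2502.06719.

Wei, Z., Zhu, W., Lyu, J. and Wu, W. B. (2026). Refining covariance matrix estimation in stochastic gradient descent through bias reduction. arXiv:2604.21203.

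Zhu, W., Chen, X. and Wu, W. B. (2023). Online covariance matrix estimation in stochastic gradient descent. *J. Amer. Statist. Assoc.* 118.

Zhu, W., Lou, Z., Wei, Z. and Wu, W. B. (2024). High confidence level inference is almost free using parallel stochastic optimization. arXiv:2401.09346.

Zhu, Y. and Dong, J. (2021). On constructing confidence region for model parameters in stochastic gradient descent via batch means. *Proc. Winter Simulation Conference.*
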